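# Time-Varying Distributed Optimization for Stochastic Multi-Agent Systems: The Optimal Tracking Error on Every Bounded-Degree Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Protocols for time-varying distributed optimization of stochastic multi-agent systems leave a residual tracking error. This paper determines the smallest possible residual, up to constant factors, on every connected graph $\mathcal G$ of bounded degree. The agents are integrators with independent Brownian noise of intensity $\sigma$, and they learn about one another only by observing neighboring states. Each control has $p$-th moment at most $U^p$, where $2\le p\le\infty$, and the costs drift at a rate $v$ that is at most a small multiple of $U$. We first treat the centralized case, where the optimal root-mean-square error has order $\sigma^2/U$. We then prove that in the distributed case it has order $\sigma^2/U+v\sigma^2\Theta_p(\mathcal G)/U^2$, where $\Theta_p$ is a graph invariant of branched-transport type. The lower bound holds for all causal protocols, and the upper bound allows non-quadratic costs. Finally, we evaluate $\Theta_p$ on trees and grids. On grids of dimension $d\ge2$, an error independent of the network size is achievable if and only if $p<2d$.

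## I. Introduction

In distributed optimization, the agents of a multi-agent system minimize a sum of private costs while each sees only its neighbors. For fixed costs the subject is mature, from the early algorithms in [1], [2] to the matching complexity bounds in [3].

When the costs change with time, the agents must follow a moving minimizer. Such time-varying optimization problems (TV-OPs) have been solved by signum-based protocols [4], sliding-mode methods [5] and fixed-time consensus [6]. In these works the agents obey ordinary differential equations, and the tracking error tends to zero.

Li and Huang [7] posed the problem for stochastic multi-agent systems (SMASs). For costs whose total Hessian does not depend on the state, they gave a protocol with an ultimately bounded mean-square error, and they later treated zeroth-order information [8]. These are upper bounds for particular protocols. They leave open how small the error can be made with a given control effort, and which networks allow it to remain small as agents are added.

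Two lines of work bear on this question. The coherence literature [9], [10] gives dimension-dependent limits for noisy networks, but for linear feedback and with no private objective to be learned. In information theory, computation over noisy links takes a time governed by the diameter [12], [13], and the speed of information along a chain is an active topic [14], [15]. There each hop takes at least one time step. In an SMAS the channel is the agent's own motion, as in Witsenhausen's example [11], and an agent can make a hop arbitrarily fast by spending more effort. The diameter then ceases to be the relevant quantity. To our knowledge, the network dependence of the optimal error has not been determined before.

The present work determines it. For every $p\in[2,\infty]$ we prove that the minimax error satisfies
$$
\mathrm{Err}^*_p(\mathcal G)\asymp\frac{\sigma^2}{U}\Big(1+\frac vU\,\Theta_p(\mathcal G)\Big),\tag{1}
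$$
with constants that depend only on $p$, the state dimension, the condition number and the maximum degree. The contributions are three-fold. First, we construct protocols that attain (1) with no Hessian information and no bound on the differences between local gradients. Second, we prove that no causal protocol does better, whether nonlinear, discontinuous or randomized. The proof combines nonlinear filtering, potential theory on the graph and a network-design argument. Third, we describe $\Theta_p$. It equals $1$ for $p=2$ and the graph radius for $p=\infty$. For $p=4$ it is within a factor $O(\sqrt{\log N})$ of the square root of the largest effective resistance. On grids it has a phase transition at $p=2d$.

Section II collects preliminaries. Section III treats the centralized problem, and Section IV proves (1). Section V works out examples, and Section VI concludes.

## II. Preliminaries

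### A. Graph theory and notations

Let $\mathcal G$ be a connected undirected graph with nodes $\mathfrak N=\{1,\dots,N\}$, $N\ge2$, edges $\mathcal E$ and degrees at most $\Delta$. The detail-balanced digraphs of [7] have symmetric edge sets, so they define such graphs.

| Notation | Meaning |
|---|---|
| $\mathcal N_k$ | the neighbors of node $k$ |
| $\mathrm{dist}$, $D$ | hop distance, and the radius $\min_o\max_i\mathrm{dist}(o,i)$ |
| $d_\delta$ | path metric for edge lengths $\delta:\mathcal E\to(0,\infty]$ |
| $\mathrm{rad}(\delta)$ | $\min_o\max_i d_\delta(o,i)$ |
| $\nabla_eh$ | $\lvert h_k-h_l\rvert$ for $e=\{k,l\}$ and $h:\mathfrak N\to\mathbb R$ |
| $\mathrm{sat}$ | coordinatewise projection onto $[-1,1]$ |
| $\mathcal L$ | the Itô differential operator |
| $s$ | $p/2$ |

The letters $c,C$ denote positive constants that depend only on $p$, $\Delta$, the state dimension $n$ and the condition number $\kappa$. A set $A\subset\mathfrak N$ is *large* if $|A|\ge N/(\Delta+1)$.

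**Definition 2.1.** A *schedule* is a map $\delta:\mathcal E\to(0,1]$ with $\mathrm{rad}(\delta)\le1$. For $2\le p<\infty$, the *$p$-latency* of $\mathcal G$ is
$$
\Theta_p(\mathcal G)=\inf\ \max_{e\in\mathcal E}\big(\mathbb E\,\delta_e^{1-s}\big)^{1/s},
$$
where the infimum is over random schedules with finitely many values. We set $\Theta_\infty(\mathcal G)=D$.

**Remark 2.1.** To be noticed within time $\delta$, an agent needs a control of size $\delta^{-1/2}$, which adds $\delta^{1-s}$ to $\int\|u\|^pdt$. Thus $\Theta_p$ measures the effort of reaching all agents in unit time when the fast routes may be rotated. The schedule $\delta\equiv1/D$ gives $1\le\Theta_p\le D^{1-2/p}$.

### B. Basic knowledge

**Lemma 2.1** (filtering equation [17]). Let $B$ be a Brownian motion for a filtration $(\mathcal H_t)_{t\ge t_0}$. Let $dy=u\,dt+dB$, with $u$ progressive and $\mathbb E\int\|u\|^2dt$ finite on bounded intervals. Let $\theta$ be bounded and $\mathcal H_{t_0}$-measurable. Let $\mathcal Y_t$ be generated by a sub-$\sigma$-field of $\mathcal H_{t_0}$ and by $y$ on $[t_0,t]$. Then $m_t=\mathbb E[\theta|\mathcal Y_t]$ satisfies $dm=\mathrm{Cov}(\theta,u|\mathcal Y_t)^Td\bar B$ for a $(\mathcal Y_t)$-Brownian motion $\bar B$. In particular,
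$$
\frac{d}{dt}\mathbb E\,m_t^2=\mathbb E\|\mathrm{Cov}(\theta,u_t|\mathcal Y_t)\|^2\quad\text{for a.e. }t.
$$

**Lemma 2.2** [18], [19].

1. If $F$ is $\mu$-strongly convex with $L$-Lipschitz gradient and minimizer $x^*$, then $\|z-\nabla F(z)/L-x^*\|\le(1-\mu/L)\|z-x^*\|$.
2. If $|X|\le a$, then $\mathbb E\exp(\lambda(X-\mathbb EX))\le\exp(\lambda^2a^2/2)$ for all real $\lambda$.

### C. Stability

In this subsection $W$ is a scalar continuous martingale with $d\langle W\rangle\le dt$.

**Lemma 2.3.** Let $p<\infty$. The solution of
$$
dw=-\frac{(p+2)w}{1-w^2}\,dt+dW,\qquad w(0)=0,
$$
stays in $(-1,1)$ almost surely, and $\mathbb E(1-w(t)^2)^{-p}\le C$ for $t\le1$.

*Proof.* For $V=(1-w^2)^{-p}$ we have $\mathcal LV\le p(1-3w^2)(1-w^2)^{-p-2}\le C$. Stopping when $V$ reaches a level, and letting that level grow, gives both claims. ∎

Let $\chi_1,\chi_2,\chi_3$ be the 3-periodic extensions of the indicators of $[0,1)$, $[1,2)$, $[2,3)$.

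**Lemma 2.4.** Let $\chi$ be one of these functions and $0<\lambda\le a/6$. Suppose that $y(0)$ is deterministic and
$$
dy=\big(-a\chi\,\mathrm{sat}(y-\bar y)+\beta\big)dt+dW,
$$
where $\beta,\bar y$ are adapted, $|\beta|\le a/6$, and $\mathbb E\exp(\lambda|\bar y|)$ is locally bounded. Then
$$
\limsup_{t\to\infty}\mathbb E\exp(\lambda|y|)\le C(a,\lambda)\limsup_{t\to\infty}\mathbb E\exp(\lambda|\bar y|).
$$

*Proof.* Let $V=\exp(\lambda y)$. Since $\mathrm{sat}(y-\bar y)=1$ unless $y<\bar y+1$,
$$
\mathcal LV\le\lambda a(\tfrac14-\chi)V+2\lambda a\exp(\lambda|\bar y|+\lambda).
$$
The periodic coefficient of $V$ has negative mean, so Grönwall's inequality applies. The same argument works for $-y$. ∎

## III. Centralized optimization problem

We begin with a single agent.

**Problem 1** (Centralized TV-OPs). Control $dx=u\,dt+\sigma\,dB$ in $\mathbb R^n$ so that $x$ follows $x^*(t)=\arg\min F(t,\cdot)$.

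**Assumption 3.1.** The function $F(t,\cdot)$ is $\mu$-strongly convex, and
$$
\|\nabla F(t,x)-\nabla F(t',x')\|\le L\|x-x'\|+\mu v|t-t'|.\tag{2}
$$
With $\kappa=L/\mu$, the drift rate satisfies $0<v\le U/(648\kappa\sqrt n)$.

Under this assumption $x^*$ is $v$-Lipschitz. Let $\mathcal D_\Lambda$ be the set of admissible costs and deterministic initial states for which the initial states, and the gradients at $(0,0)$, have norm at most $\Lambda$. For a nonnegative closed-loop quantity $Z$ put
$$
\langle Z\rangle=\sup_\Lambda\ \limsup_{H\to\infty}\ \sup_{\mathcal D_\Lambda}\frac1H\int_0^H\mathbb EZ(t)\,dt .
$$
A control *meets the budget* if $\langle\|u\|^p\rangle\le U^p$. For $p=\infty$ we require $\|u\|\le U$ at all times. Its error is $\mathrm{Err}=\langle\|x-x^*\|^2\rangle^{1/2}$.

**Remark 3.1.** Some budget is necessary, since high gain makes the error arbitrarily small. Measuring length in units of $\sigma^2/U$ and time in units of $\sigma^2/U^2$ turns $(\sigma,U,v)$ into $(1,1,v/U)$. **We take $\sigma=U=1$ until Theorem 4.4.** All upper limits below are uniform over each $\mathcal D_\Lambda$, because the initial data enter only through transients controlled by $\Lambda$.

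**Theorem 3.1.** Every control that meets the budget has $\mathrm{Err}\ge n/2$.

*Proof.* Take $F=\frac\mu2\|x\|^2$ and $x(0)=0$. Then $\mathbb E\|x(H)\|^2=nH+2\int_0^H\mathbb E\,x^Tu\,dt$. If $\mathrm{Err}<\infty$, the left side is $o(H)$ along a sequence $H\to\infty$. The Cauchy–Schwarz inequality gives $n\le2\,\mathrm{Err}\,\langle\|u\|^2\rangle^{1/2}\le2\,\mathrm{Err}$. ∎

We next construct a reference trajectory that tolerates inexact gradients. Fix a period $T>0$, let $b=8\kappa vT$, and let $\Pi_b$ be the projection onto the ball of radius $b$. Given estimates $g_k$ of $\nabla F(kT,z_k)$, set
$$
z_{-1}=z_0=0,\qquad z_{k+1}=z_k-\Pi_b(g_k/L).\tag{3}
$$
Let $z(t)$ move linearly from $z_{k-1}$ to $z_k$ during $[kT,(k+1)T]$. Then $\|\dot z\|\le8\kappa v$.

**Theorem 3.2.** Let $\eta_k=\|g_k-\nabla F(kT,z_k)\|/L$. If
$$
\limsup_{k\to\infty}\mathbb E\exp\big(\eta_k/(C_0b)\big)\le C_0,\tag{4}
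$$
then $\limsup_{t\to\infty}\mathbb E\|z(t)-x^*(t)\|^2\le C(C_0,\kappa)\,(vT)^2$.

*Proof.* Let $\epsilon_k=\|z_k-x^*(kT)\|$ and $y=z_k-g_k/L$. Suppose that $\epsilon_k\ge\max(2\kappa\eta_k,b)$. By Lemma 2.2, $\|y-x^*(kT)\|\le(1-\frac1{2\kappa})\epsilon_k$, so $\|y-z_k\|\le2\epsilon_k$. The step (3) therefore covers at least the fraction $b/(2\epsilon_k)$ of the segment from $z_k$ to $y$. It reduces the distance to $x^*(kT)$ by at least $b/(4\kappa)=2vT$. The minimizer moves by at most $vT$, so in all cases
$$
\epsilon_{k+1}\le\max\{\epsilon_k-vT,\ 2\kappa\eta_k+3b\}.
$$
With $\lambda=1/(2\kappa C_0b)$ and $V_k=\mathbb E\exp(\lambda\epsilon_k)$, this gives
$$
V_{k+1}\le\exp(-\lambda vT)V_k+\exp(3\lambda b)\,\mathbb E\exp(\eta_k/(C_0b)).
$$
Each $V_k$ is finite, and $\lambda vT$ and $\lambda b$ depend only on $C_0,\kappa$. Hence $\limsup V_k\le C(C_0,\kappa)$. Finally, $\|z(t)-x^*(t)\|\le\epsilon_k+b+vT$ on $[kT,(k+1)T]$. ∎

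**Remark 3.2.** Take $T=1$, exact gradients and $u=n^{-1/2}\chi_1\mathrm{sat}(z-x)$. Lemma 2.4 and Theorem 3.2 give $\mathrm{Err}\le C$. In the original units, the optimal centralized error thus has order $\sigma^2/U$ for every $p$.

## IV. Distributed optimization problem

We now let each agent know only its own cost.

**Problem 2** (Distributed TV-OPs with an effort budget). The agents obey
$$
dx_i=u_i\,dt+\sigma\,dB_i,\qquad i\in\mathfrak N,
$$
with independent Brownian motions in $\mathbb R^n$. They are to follow the minimizer $x^*$ of $F=\frac1N\sum_if_i$.

A *protocol* specifies $u_i(t)$ as a measurable causal functional of $f_i$ on $[0,t]$, of $x_i$ and $(x_j)_{j\in\mathcal N_i}$ on $[0,t]$, and of a shared random seed independent of the noise. It may depend on $\mathcal G$ and on the parameters. The closed loop must have a unique strong solution on every bounded interval, and every $u_i$ must meet the budget. Determine
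$$
\mathrm{Err}_p^*(\mathcal G)=\inf_{\text{protocols}}\mathrm{Err},\qquad \mathrm{Err}=\max_i\langle\|x_i-x^*\|^2\rangle^{1/2}.
$$

**Assumption 4.1.** The average $F$ satisfies Assumption 3.1, and each $f_i$ satisfies (2).

**Remark 4.1.** The local costs need not be convex. The model differs from [7] in two further respects: the noises are independent, and there is no noise-free side channel, such as the one used there to estimate the Hessian. The lower bound needs both features. The upper bounds use only that each coordinate of the noise has quadratic variation rate at most $\sigma^2$. They therefore also hold for the common noise $\sigma_i(t,x_i)dB$ of [7], when $\sigma_i$ is locally Lipschitz and $\|\sigma_i\|_F\le\sigma$.

We first show how an agent can send bits by moving.

**Lemma 4.1.** Let $p<\infty$ and $0<\gamma\le1$. Suppose an agent causally knows a reference $r$ with $r(0)=x(0)$ and $\|\dot r\|\le1/2$. Suppose the seed determines a locally finite family of non-overlapping time slots $I$ with $|I|\le1$. Then in each slot the agent can send its neighbors one bit, chosen at the start of the slot, almost surely without error. Moreover $\mathbb E\|x(t)-r(t)\|^2\le C/\gamma$, and
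$$
\mathbb E\int_0^H\|u-\dot r\|^pdt\le C\gamma^sH+C\,\mathbb E\sum_{I\text{ starting before }H}|I|^{1-s}.\tag{5}
$$

*Proof.* Condition on the seed and put $y=x-r$. Use $u=\dot r-\gamma y$, except in the first coordinate during slots. We treat that coordinate; the others are the case with no slots.

In a slot $[t_0,t_0+\tau]$, let $\varsigma=\pm1$ be the sign of $y(t_0)$, with $\varsigma=1$ at zero. Encode the bit by $m\in\{1,6\}$ and set
$$
w=\frac{y(t)-y(t_0)}{\sqrt\tau}+m\varsigma\frac{t-t_0}\tau,\qquad
u=\dot r-\frac1{\sqrt\tau}\Big(m\varsigma+\frac{(p+2)w}{1-w^2}\Big).
$$
In the time $(t-t_0)/\tau$, the process $w$ solves the equation of Lemma 2.3. Hence $|w|<1$, and the slot contributes at most $C\tau^{1-s}$ to (5). The increment of $x$ over the slot has modulus below $2.5\sqrt\tau$ if $m=1$ and above $4.5\sqrt\tau$ if $m=6$. The neighbors can therefore read the bit.

Within the slot $|y|\le|y(t_0)|+7$, and at its end $|y|\le\max(|y(t_0)|,7)$. Thus $V=(|y|-7)_+^{2p}$ does not increase across a slot. Between slots, $\mathcal LV\le-\gamma V+C\gamma^{1-p}$. It follows that $\mathbb E|y(t)|^{2p}\le C\gamma^{-p}$ for all $t$, which gives the remaining bounds. ∎

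Exact sums of $N$ numbers would need messages of about $\log N$ bits. The following estimator needs a bounded number of bits on average.

Round $k$ is the interval $[kT,(k+1)T]$, and all agents know $z_k$ at its start. Let $q_j(k)=\nabla f_j(kT,z_k)/(Lb)$. By (2), each coordinate of $\lfloor q_j(k)\rfloor$ changes by at most $2$ per round. Agent $j$ keeps an integer vector $\hat q_j(k)$, with $\hat q_j(0)=0$, and in each round moves every coordinate as far as possible toward $\lfloor q_j(k)\rfloor$, but by at most $3$. After a finite transient, $\hat q_j(k)=\lfloor q_j(k)\rfloor$.

For $k\ge1$, let $2^\ell$ be the largest power of two dividing $k$. The seed draws $8^\ell$ independent uniform agents $j_1,j_2,\dots$, and we put
$$
G_0=0,\qquad G_k=G_{k-2^\ell}+8^{-\ell}\sum_{m=1}^{8^\ell}\big(\hat q_{j_m}(k)-\hat q_{j_m}(k-2^\ell)\big),\qquad g_k=LbG_k.\tag{6}
$$
Every partial sum in (6) has integer coordinates of modulus at most $3\cdot16^\ell$, so it fits in $n_k=n(4\ell+3)$ bits.

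**Theorem 4.1.** For $2\le p<\infty$ there is a protocol with
$$
\limsup_{t\to\infty}\mathbb E\|x_i(t)-x^*(t)\|^2\le C(1+v\Theta_p)^2\quad\text{for all }i.
$$

*Proof.* Let $T=C_1\Theta_p$, with $C_1\ge1$ chosen below. Fix a random schedule with $\mathbb E\delta_e^{1-s}\le2\Theta_p^s$ for all $e$. In each round the seed draws a fresh copy $\delta$. Take a shortest-path tree from a center $o$ of $\delta$, and let $h_i=d_\delta(o,i)\le1$.

At time $kT+\frac T2(1-h_i)$, agent $i\ne o$ starts sending its subtree's part of the sum in (6). It has a window of length $T\delta_e/2$, where $e$ is its parent edge. Its children have finished when it starts. At time $kT+\frac T2(1+h_i)$, each agent with children starts sending the total, in a window of length $T\delta_e/2$, where $e$ is its shortest child edge. At the end of the round all agents know $g_k$, and hence $z_{k+1}$.

Messages are sent by Lemma 4.1, in $n_k$ slots of length $\min\{1,T\delta_e/(2n_k)\}$. The reference $r_i$ is $z(t)$ plus an offset that moves from $x_i(0)$ to $0$ at speed $1/4$. Thus $\|\dot r_i\|\le1/2$.

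For agent $i$, round $k$ contributes to the expected sum in (5) at most
$$
2n_k\sum_{e\ni i}\Big(1+\mathbb E\Big(\frac{T\delta_e}{2n_k}\Big)^{1-s}\Big)\le Cn_k^s(1+T^{1-s}\Theta_p^s)\le\frac{Cn_k^sT}{C_1}.
$$
Since $\sum_{k\le m}n_k^s\le Cm$, we get $\langle\|u_i-\dot r_i\|^p\rangle\le C\gamma^s+C/C_1$. Choose $\gamma$ and $C_1$ so that this is at most $2^{-p}$. By Minkowski's inequality the budget is met.

It remains to verify (4). Unrolling (6) writes $G_k-\frac1N\sum_j\hat q_j(k)$ as a sum of sampling errors, one for each nonzero binary digit $\ell$ of $k$. Each is centered given the draws of earlier rounds. By Lemma 2.2, each coordinate $X$ of this sum satisfies
$$
\mathbb E\exp(\pm X)\le\exp\Big(\frac92\sum_{\ell\ge0}2^{-\ell}\Big)=\exp(9).
$$
After the transient, $\eta_k\le b\sqrt n\,(1+\max|X|)$, the maximum being over coordinates. So (4) holds, and Theorem 3.2 and Lemma 4.1 complete the proof. ∎

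**Remark 4.2.** The barrier in Lemma 4.1 is borrowed from funnel control [20]. That feedback allows error-free Gaussian transmission with finite mean energy is known [21]. The dyadic bookkeeping in (6) is the one used for continual counting in [22].

Bounded controls cannot send a bit without error in finite time, so for $p=\infty$ we use analog relays. Take a breadth-first tree of depth $D$ with root $o$. Let $i^-$ be the parent of $i$, and $N_i$ the size of the subtree of $i$. The signals $y_i=\int_0^t\chi_1dx_i$ and $\zeta_i=\int_0^t\chi_2dx_i$ are visible to the neighbors of $i$. With $a=n^{-1/2}$ and $\gamma=648\kappa\sqrt n\,v\le1$, set
$$
\begin{aligned}
u_i&=\tfrac a{12}\chi_1\mathrm{sat}(y_{i^-}-y_i)+\tfrac a{12}\chi_2\mathrm{sat}(\bar\zeta_i-\zeta_i)+a\chi_3\mathrm{sat}(\gamma y_i-x_i),\\
\bar\zeta_i&=\frac1{N_i}\Big(\frac{\nabla f_i(t,\gamma y_i)}{L\gamma}+\sum_{j:\,j^-=i}N_j\zeta_j\Big).
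\end{aligned}\tag{7}
$$
The root runs (3) with $T=D$ and $g_k=L\gamma\zeta_o(kT)$, and uses $y_{o^-}=z/\gamma$.

**Theorem 4.2.** Under (7), $\|u_i\|\le1$ and $\limsup_{t\to\infty}\mathbb E\|x_i-x^*\|^2\le C(1+vD)^2$ for all $i$.

*Proof.* The bound on $u_i$ is immediate. The closed loop is Lipschitz between sampling times, so it is well posed.

Let $\zeta_i^*$ be the average of $\nabla f_j(t,z(t))/(L\gamma)$ over the subtree of $i$. Both $z/\gamma$ and $\zeta_i^*$ have speed at most $9\kappa v/\gamma=a/72$. Apply Lemma 2.4, with amplitude $a/12$ and exponent $a/72$, to the coordinates of $y_i-z/\gamma$, successively from the root. With $\lambda=a/(72\sqrt n)$ this gives
$$
\limsup_{t\to\infty}\mathbb E\exp(\lambda\|y_i-z/\gamma\|)\le C^D.\tag{8}
$$

Next, $\bar\zeta_i-\zeta_i^*$ is a convex combination of the children's errors $\zeta_j-\zeta_j^*$ and of one vector with norm at most $\|y_i-z/\gamma\|$. By convexity, Lemma 2.4 and induction from the leaves, each coordinate $X$ of $\zeta_o-\zeta_o^*$ has $\limsup\mathbb E\exp(\lambda|X|)\le C^D$. Now $\eta_k\le\gamma\|\zeta_o-\zeta_o^*\|(kT)+b$ and $b=\gamma D/(81\sqrt n)$. Jensen's inequality for the power $1/D$ yields (4).

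Finally, apply Lemma 2.4 with amplitude $a$ to a coordinate $X$ of $x_i-z$. The disturbance is $(1-\chi_3)u_i-\dot z$, whose coordinates are at most $a/6$ in modulus, and $\bar y$ is a coordinate of $\gamma y_i-z$. By (8) and Jensen's inequality for the power $\gamma$, we obtain $\limsup\mathbb E\exp(\lambda|X|)\le C^{1+\gamma D}$. Hence $\limsup\mathbb EX^2\le C(1+vD)^2$, and Theorem 3.2 finishes the proof. ∎

We turn to the lower bound. Fix any protocol with finite error $\mathrm{Err}$, and from now on put
$$
T=16(\Delta+1)\,\mathrm{Err}/v.\tag{9}
$$
The proof of Theorem 3.1 applies to each agent, so $T\ge1$. Our aim is to show $\Theta_p\le CT$. In the next lemma, $J_S$ measures how much the trajectories of the agents in $S$ reveal about a recent change of the costs in $A$.

**Lemma 4.2.** For each large set $A$ there are finite measures $\nu_k$ on $[1,\infty)$ of mass at least $1$, and absolutely continuous functions $J_S:[0,1]\to[0,1]$ for $S\subset\mathfrak N$, with the following properties.

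1. If $p<\infty$, then $\int\xi^sd\nu_k\le4T^s$. If $p=\infty$, then $\nu_k$ is supported in $[1,T]$.
2. $J_S(0)=0$, and $J_{\{i\}}(1)\ge1/2$ for every $i$.
3. If $S\cap A=\emptyset$, then for any numbers $a_k\ge0$, almost everywhere
$$
\dot J_S\le\sum_{k\in S}\Big[a_k\big(J_{S\cup\mathcal N_k}-J_S\big)+\int_{\xi>a_k}\xi\,d\nu_k\Big].\tag{10}
$$

*Proof.* Let $\varepsilon_0,\varepsilon_1,\dots$ be independent uniform signs, independent of the noise and the seed, and let $\varepsilon_{-1}=\varepsilon_{-2}=0$. Define $\phi(0)=0$ and
$$
\dot\phi(t)=\tfrac v2(\varepsilon_m-\varepsilon_{m-2})\sin^2(2\pi t/T),\qquad mT/2\le t\le(m+1)T/2 .
$$
Take $x_j(0)=0$ and $f_j=\frac\mu2\|x-\mathbf 1_{j\in A}\,\phi(t)\mathbf e_1\|^2$. All realizations lie in one set $\mathcal D_\Lambda$, and only finitely many occur on a bounded interval. The bounds on effort and error therefore persist after averaging over the signs.

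Fix $t_0\ge0$ and let $\theta=\varepsilon_m$ with $m=\lceil2t_0/T\rceil$. For $t\ge t_0$, let $\mathcal Y^S_t$ be generated by the seed, all other signs, all noise up to $t_0$, and $(x_k)_{k\in S}$ up to $t$. Put $m_S(t)=\mathbb E[\theta|\mathcal Y_t^S]$. The costs before $t_0$ do not involve $\theta$, so $m_S(t_0)=0$. For a large horizon $H$ define
$$
J_S(\tau)=\frac1H\int_0^H\mathbb E\,m_S(t_0+\tau T)^2dt_0,\qquad
\nu_k=\frac1H\int_0^{H+T}\mathrm{Law}\big(Z_k(t)\big)dt,
$$
where $Z_k=\max(1,T\|u_k\|^2)$. The first integrand is piecewise monotone in $t_0$, hence measurable. The budget gives property 1 when $H$ is large.

The sign $\theta$ enters the first coordinate of $x^*(t_0+T)$ with coefficient $\frac{|A|}N\frac{vT}8\ge2\,\mathrm{Err}$. The rest of $x^*(t_0+T)$ depends only on the other signs. Therefore
$$
\mathbb E\|x_i-x^*\|^2(t_0+T)\ge4\,\mathrm{Err}^2\big(1-\mathbb E\,m_{\{i\}}(t_0+T)^2\big).
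$$
For large $H$ the average of the left side over $t_0$ is at most $2\,\mathrm{Err}^2$. This proves property 2.

Let $S\cap A=\emptyset$, $k\in S$ and $S'=S\cup\mathcal N_k$. The cost $f_k$ is deterministic, so $u_k(t)$ is $\mathcal Y_t^{S'}$-measurable. Hence
$$
\mathrm{Cov}(\theta,u_k|\mathcal Y_t^S)=\mathbb E[(m_{S'}-m_S)u_k|\mathcal Y_t^S].
$$
Let $X_k=\mathbb E[(m_{S'}-m_S)^2|\mathcal Y_t^S]$. Then $0\le X_k\le1$ and $\mathbb EX_k=\mathbb Em_{S'}^2-\mathbb Em_S^2$. By Lemma 2.1 and the conditional Cauchy–Schwarz inequality,
$$
T\frac d{dt}\mathbb E\,m_S^2\le\sum_{k\in S}\mathbb E[X_kZ_k]\le\sum_{k\in S}\big(a_k\mathbb EX_k+\mathbb E[Z_k\mathbf 1_{Z_k>a_k}]\big).
$$
Integrating in $t$ and averaging over $t_0$ gives (10). ∎

We use (10) through a comparison principle. Fix $i$ and a family $\mathcal S$ of sets that contain $i$ and miss $A$. Suppose that nonnegative $C^1$ functions $\bar J_S$, defined for all $S\ni i$, have two properties:

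- For $S\notin\mathcal S$, $\bar J_S\ge1$.
- For $S\in\mathcal S$, they satisfy the reverse of (10) for some numbers $a_k$, which may depend on $S$.

Downward induction on $|S|$ and Grönwall's inequality then give $J_S\le\bar J_S$. In particular,
$$
\bar J_{\{i\}}(1)\ge1/2.\tag{11}
$$
A suitable choice of $\bar J$ turns (11) into a Sobolev-type inequality on $\mathcal G$.

**Lemma 4.3.** Let $2<p<\infty$. There are $K\le C$ and $M\le CT^s$ with the following property. For each large $A$ there are nondecreasing functions $\Psi_e:[0,\infty)\to[0,\infty)$ such that
$$
\int_0^\infty\Psi_e(y)\,y^{-s-1}dy\le M\quad(e\in\mathcal E),\qquad h(A)\le K+\sum_e\Psi_e(\nabla_eh)\tag{12}
$$
for every $h:\mathfrak N\to\mathbb R$ that has a constant value $h(A)$ on $A$ and vanishes at some node.

*Proof.* Let $\epsilon=(s-1)/2$. Let $\psi$ be the even convex function with $\psi(0)=0$ and $\psi'(y)=\min(y^s,y^\epsilon)$ for $y\ge0$. Define
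$$
\Psi_e(y)=\sum_{k\in\mathfrak N}(2\Delta)^{-\mathrm{dist}(k,e)}\int\psi(y\xi)\,d\nu_k(\xi),
$$
where $\mathrm{dist}(k,e)$ is the distance to the nearer endpoint. The weights sum to at most $4$, and $\int_0^\infty\psi(y)y^{-s-1}dy<\infty$. Hence the first part of (12) holds with $M\le CT^s$. For $y>0$ and $Q\ge1$ the definition also gives:

- (a) $Q^\epsilon\Psi_e'(y)\le\Psi_e'(Qy)\le Q^s\Psi_e'(y)$.
- (b) $\Psi_e'(y)\le4\Delta^2\Psi_{e'}'(y)$ if $e$ and $e'$ have equal or adjacent endpoints.
- (c) $\Psi_e'(y)>1$ if $y>1$.
- (d) $\int_{\xi>Q/y}\xi\,d\nu_k\le Q^{-\epsilon}\Psi_e'(y)$ if $k\in e$.

For nonempty $S$, define the nonlinear resistance
$$
R(S)=\max\Big\{h(A)-\sum_e\Psi_e(\nabla_eh):\ h|_S=0,\ h\text{ constant on }A\Big\}.
$$
The maximum exists by superlinearity and connectedness. It is nonnegative and nonincreasing in $S$, and it is $0$ if $S$ meets $A$. We must show that $R_0=R(\{i\})\le C$ for each $i$, and we may assume $R_0>1$.

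*Step 1: adding the neighbors of one node.* Suppose $R(S)>1$. Take a maximizer $h$; replacing it by $|h|$, we may assume $h\ge0$. Varying $h$ at one node, and then adding a constant off $S$, gives
$$
\sum_{m\in\mathcal N_l}\Psi'_{lm}(h_m-h_l)=0\quad(l\notin S\cup A),\qquad
\sum_{k\in S}\sum_{l\in\mathcal N_k}\Psi'_{kl}(h_l)=1.\tag{13}
$$
Since $h(A)\ge R(S)>1$, property (c) shows that no edge joins $S$ to $A$.

For $k\in S$, let $y_k=\max_{l\in\mathcal N_k}h_l$, attained across the edge $e_k$, and let $\pi_k=\Psi'_{e_k}(y_k)$. By (13), $\sum_{k\in S}\pi_k\le1$. We claim that
$$
R(S)-R(S\cup\mathcal N_k)\le Cy_k\pi_k.\tag{14}
$$
If $y_k=0$, then $h$ already vanishes on $\mathcal N_k$ and the claim holds. Otherwise let $l\in\mathcal N_k\setminus S$. Since $h_m-h_l\ge-y_k$, property (b) shows that each term of the first sum in (13) is at least $-C\pi_k$. The sum is zero, so each term is also at most $C\pi_k$. By (a) and (b), $h_m\le Cy_k$ for all $m\in\mathcal N_l$.

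Now reset $h$ to zero on $\mathcal N_k$. This preserves $h(A)$ and affects at most $\Delta^2$ edges. Each of them then has energy at most $\Psi_e(Cy_k)\le Cy_k\pi_k$. This proves (14).

*Step 2: comparison.* Let $\mathcal S=\{S\ni i:R(S)>1\}$ and
$$
\bar J_S(\tau)=1-\frac{R(S)-1}{R_0}+\eta\tau .
$$
For $\eta\ge0$ these functions are nonnegative, and they are at least $1$ off $\mathcal S$. For $S\in\mathcal S$ choose $a_k=\sqrt{R_0}/y_k$ if $y_k>0$. If $y_k=0$, choose $a_k$ so large that the integral in (10) is at most $1/(NR_0)$. By (14), (d) and $\sum\pi_k\le1$, the right side of (10), evaluated at $\bar J$, is at most
$$
\eta:=CR_0^{-1/2}+R_0^{-\epsilon/2}+R_0^{-1}.
$$
With this $\eta$, (11) reads $1/2\le1/R_0+\eta$. Hence $R_0\le C$. ∎

Inequality (12) concerns one target node at a time, whereas a schedule must serve all nodes together. The next lemma, which involves only the graph, passes from one to the other with the loss of a constant factor.

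**Lemma 4.4.** Let $2<p<\infty$ and $K,M>0$. Suppose that for every large $A$ there are nondecreasing functions $\Psi_e\ge0$ satisfying (12). Then $\Theta_p^s\le2+CK^{s-1}M$.

*Proof.* Fix a probability vector $(\lambda_e)$ with positive entries. For $\delta:\mathcal E\to(0,\infty]$ let $\mathrm{cost}(\delta)=\sum_e\lambda_e\delta_e^{1-s}$. Steps 1–3 show that for each large $A$ there is a $\delta$ with
$$
\max_id_\delta(i,A)\le1,\qquad\mathrm{cost}(\delta)\le CK^{s-1}M.\tag{15}
$$

*Step 1: radii.* Put $w_e=\lambda_e^{1/s}$. For $l\in\mathbb Z$ put $\beta_l=4^{-l}$, and define a measure on edges by $\omega_l(e)=\Psi_e(2\beta_lw_e)$. Monotonicity and the integral bound in (12) give $\Psi_e(0)=0$ and
$$
\sum_l\beta_l^{-s}\omega_l(\mathcal E)\le CM.\tag{16}
$$
Let $\mathcal E(i,r)$ be the set of edges with an endpoint in the open ball $\{j:d_w(i,j)<r\}$. Let $r_l(i)$ be the largest $r\in[0,d_w(i,A)]$ such that
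$$
\omega_l(\mathcal E(i,r))\le\beta_lr/2.\tag{17}
$$
It exists because the left side is left-continuous in $r$ and vanishes at $0$.

For a finite set of indices $l$, consider $h=\sum_l\beta_l\min\{d_w(i,\cdot),r_l(i)\}$. It vanishes at $i$ and equals $\sum_l\beta_lr_l(i)$ on $A$. Its $l$-th term varies only across edges of $\mathcal E(i,r_l(i))$. So $\nabla_eh$ is at most $2w_e$ times the largest $\beta_l$ with $e\in\mathcal E(i,r_l(i))$. Consequently
$$
\sum_e\Psi_e(\nabla_eh)\le\sum_l\omega_l(\mathcal E(i,r_l(i)))\le h(A)/2 .
$$
By (12), $\sum_{l\in\mathbb Z}\beta_lr_l(i)\le2K$. The smoothed radii $\bar r_l(i)=\sum_{j\ge l}8^{l-j}r_j(i)$ therefore satisfy
$$
\bar r_{l+1}(i)\le8\bar r_l(i),\qquad\sum_l\beta_l\bar r_l(i)\le4K.\tag{18}
$$
For $i\notin A$, (16) implies $r_l(i)=d_w(i,A)>0$ for all large $l$. Hence $\bar r_l(i)>r_l(i)$ for every $l$.

*Step 2: hubs and their cost.* For each $l$, list the nodes $i\notin A$ with $\bar r_l(i)\le d_w(i,A)$ in increasing order of $\bar r_l(i)$. Select a node if its open ball of radius $\bar r_l(i)$ misses the balls already selected. Call the selected set $Y_l$. Every node $i$ then satisfies
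$$
d_w(i,Y_l\cup A)\le2\bar r_l(i).\tag{19}
$$
The set $Y_l$ is empty for large $l$. By (18), $Y_{l_0}=\mathfrak N\setminus A$ for some very negative $l_0$.

For $y\in Y_l$, inequality (17) fails at $r=\bar r_l(y)$. Each edge touches at most two selected balls, so
$$
\sum_{y\in Y_l}\bar r_l(y)\le4\omega_l(\mathcal E)/\beta_l .
$$
For $l\ge l_0$, link each $y\in Y_l$ to a nearest point of $Y_{l+1}\cup A$ by a $w$-geodesic. By (18) and (19), the link has $w$-length at most $16\bar r_l(y)$. Offer each of its edges the length $\beta_lw_e$, which costs $\beta_l^{1-s}w_e$. Let $\delta_e$ be the smallest length offered to $e$, or $\infty$ if there is none. By (16),
$$
\mathrm{cost}(\delta)\le64\sum_l\beta_l^{-s}\omega_l(\mathcal E)\le CM.
$$

*Step 3: the distance to $A$.* Starting from $y_{l_0}=i$, follow the links $y_l\to y_{l+1}$, and stay put after reaching $A$. By (19),
$$
d_w(y_l,y_{l+1})\le d_w(i,y_l)+2\bar r_{l+1}(i).
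$$
Thus $t_l=\beta_ld_w(i,y_l)$ obeys $t_{l_0}=0$ and $t_{l+1}\le t_l/2+2\beta_{l+1}\bar r_{l+1}(i)$. By (18), $\sum_lt_l\le16K$, and so
$$
d_\delta(i,A)\le\sum_l\big(t_l+8\beta_{l+1}\bar r_{l+1}(i)\big)\le48K .
$$
Dividing $\delta$ by $48K$ proves (15).

*Step 4: from large sets to one root.* Let $c^*\in(0,\infty)$ be the infimum of $\mathrm{cost}(\delta)$ subject to $\mathrm{rad}(\delta)\le1$. Take such a $\delta$ of cost at most $\frac54c^*$, and a shortest-path tree from its center. Give each non-root node the cost of its parent edge as a weight.

A weighted tree has a node whose removal leaves components of at most half the total weight each. This node and these components split $\mathfrak N$ into at most $\Delta+1$ subtrees. One of them, say $A$, is large. Let $\delta'$ equal $\delta$ on the tree edges inside $A$ and $\infty$ elsewhere. Then $\mathrm{cost}(\delta')\le\frac58c^*$, and all of $A$ lies within $\delta'$-distance $1$ of its top node.

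Let $\delta''$ satisfy (15) for this $A$, and define $\alpha\in(0,1)$ by $\alpha^{1-s}=3/2$. The lengths $\min\{\alpha\delta',(1-\alpha)\delta''\}$ have radius at most $1$. Hence
$$
c^*\le\tfrac{15}{16}c^*+CK^{s-1}M,
$$
which gives $c^*\le CK^{s-1}M$.

*Step 5: duality.* Truncating the lengths at $1$ produces a schedule and adds at most $1$ to the cost. Any probability vector is at most twice a strictly positive one. So for every probability vector $\lambda$, some schedule has cost at most $2+CK^{s-1}M$. Apply the minimax theorem to the simplex of vectors $\lambda$ and the convex hull of the vectors $(\delta_e^{1-s})_e$. The result is the stated bound. ∎

**Theorem 4.3.** For $2\le p\le\infty$, every protocol has $\mathrm{Err}\ge c(1+v\Theta_p)$.

*Proof.* By Theorem 3.1 and (9), it suffices to show $\Theta_p\le CT$. For $p=2$ this holds because $\Theta_2=1$. For $2<p<\infty$ it follows from Lemmas 4.3 and 4.4.

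Let $p=\infty$. Take two nodes at distance at least $D$. For one of them, say $i$, the set $A=\{j:\mathrm{dist}(i,j)\ge D/2\}$ contains at least half of the nodes. Let $\mathcal S$ consist of all sets that contain $i$ and miss $A$. Choose $a_k=T$, so that the integrals in (10) vanish, and put
$$
\bar J_S(\tau)=\exp(2\Delta T\tau)\sum_{k\in S}2^{-\mathrm{dist}(k,A)}.
$$
Adding $\mathcal N_k$ to $S$ increases the sum by at most $2\Delta\cdot2^{-\mathrm{dist}(k,A)}$, so the comparison principle applies. Then (11) gives $D/2\le1+3\Delta T$. ∎

**Remark 4.3.** The hard costs are quadratics with identical Hessians and bounded gradient differences, as assumed in [7]. Recursions for information indexed by sets of nodes appear for discrete channels in [13], [23], and the case $p=\infty$ is a continuous-time counterpart of the diameter bound in [13]. Steps 1–3 of Lemma 4.4 are in the spirit of Talwar's rounding for single-sink buy-at-bulk design [24], with the numbers $\beta_l$ playing the role of cable types.

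Returning to the original units, we obtain the main result.

**Theorem 4.4.** Let Assumption 4.1 hold and $2\le p\le\infty$. There are constants $c,C>0$, depending only on $n,\kappa,p,\Delta$, such that for every connected graph with degrees at most $\Delta$,
$$
c\,\frac{\sigma^2}U\Big(1+\frac vU\Theta_p(\mathcal G)\Big)\le\mathrm{Err}_p^*(\mathcal G)\le C\,\frac{\sigma^2}U\Big(1+\frac vU\Theta_p(\mathcal G)\Big).
$$

*Proof.* Combine Theorems 4.1–4.3 with Remark 3.1. ∎

The latency can be estimated by a classical quantity. For $2<p<\infty$, let $\rho_p$ be the least number $\rho\ge1$ such that $\max h-\min h\le\rho\,(\sum_e(\nabla_eh)^s)^{1/s}$ for all $h$. Thus $\rho_4^2$ is the largest effective resistance in $\mathcal G$, or $1$ if that is larger.

**Corollary 4.1.** For $2<p<\infty$, we have $\rho_p/2\le\Theta_p\le C\rho_p(\log N)^{2/p}$.

*Proof.* Under any schedule, two nodes are joined by a path of length at most $2$. Hölder's inequality along that path gives $|h_i-h_j|^s\le2^{s-1}\sum_e(\nabla_eh)^s\delta_e^{1-s}$. Taking expectations proves the lower bound.

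For the upper bound, let $\Psi(y)=\rho_p^s\min(y^s,y)\mathbf 1_{y\ge1/N}$. Its integral in (12) is $M=\rho_p^s(\log N+\frac1{s-1})$. Given $h$, let $g_e=\nabla_eh$ if $1/N\le\nabla_eh\le1$, and $g_e=0$ otherwise. The definition of $\rho_p$, applied to $d_g(i,\cdot)$, gives $d_g(i,j)\le1+\rho_p^s\sum_eg_e^s$. Along a simple $g$-geodesic, the edges with $\nabla_eh<1/N$ change $h$ by at most $1$ in total. Each edge with $\nabla_eh>1$ changes it by at most $\Psi(\nabla_eh)$. So (12) holds with $K=2$, and Lemma 4.4 applies. ∎

## V. Examples

This section evaluates $\Theta_p$, and hence the optimal error, on two families of graphs.

**Example 5.1** (trees). A tree of radius $D$ contains a path with $D$ edges, and this path has length at most $2$ under every schedule. By Jensen's inequality, the average of $\delta_e^{1-s}$ along it is at least $(D/2)^{s-1}$. With Remark 2.1 this gives $\Theta_p\asymp D^{1-2/p}$. For a chain of $N$ agents, the optimal error therefore has order $\sigma^2/U+v\sigma^2N^{1-2/p}/U^2$.

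**Example 5.2** (grids). On $\{1,\dots,m\}^d$, with $d\ge2$ and $N=m^d$,
$$
\Theta_p\asymp\begin{cases}1,&2\le p<2d,\\ \log N,&p=2d,\\ N^{1/d-2/p},&2d<p\le\infty.\end{cases}\tag{20}
$$
The case $p=\infty$ is immediate, so let $p<\infty$.

*Upper bounds.* Let $2^{l^*}\le m<2^{l^*+1}$ and $\Sigma=\sum_{l=0}^{l^*}2^{l(1-d/s)}$. Choose a root $o$ uniformly in $\{1,\dots,2^{l^*}\}^d$. For $0\le l\le l^*$, call an edge an $l$-edge if its $d-1$ constant coordinates agree with those of $o$ modulo $2^l$. This has probability $2^{-l(d-1)}$. Give each edge the length $2^{-ld/s}/(d\Sigma)$ for the largest such $l$.

A node reaches $o$ by making its coordinates congruent to those of $o$ modulo $2,4,8,\dots$ in turn. Stage $l$ uses at most $d2^l$ edges, all of them $l$-edges. So the radius is at most $1$, and $\mathbb E\delta_e^{1-s}\le(d\Sigma)^{s-1}\Sigma$. Hence $\Theta_p\le d\Sigma$, which gives all three upper bounds.

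*Lower bounds.* For $p<2d$ use $\Theta_p\ge1$. For $p>2d$, Jensen's inequality on a $\delta$-geodesic between opposite corners gives $\sum_e\delta_e^{1-s}\ge cm^s$. There are at most $dN$ edges, so $\Theta_p\ge cm^{1-d/s}$.

Let $p=2d$ and let $m$ be large. In a shortest-path tree from the center of a schedule, let $F_e$ be the number of nodes below $e$. Then $\sum_eF_e\delta_e\le N$. For $1\le r\le cm$, the root and the edges with $F_e\ge r^d$ form a subtree, say with $k_r$ edges. At most $C(k_rr^{d-1}+r^d)$ nodes lie within $r$ hops of it. So either $k_r\ge cNr^{1-d}$, or half of the nodes are more than $r$ hops away. In the second case $\sum_{F_e<r^d}F_e\ge Nr/2$. In both cases
$$
\sum_e\min\{F_e/r,\ r^{d-1}\}\ge cN .
$$
Summing over dyadic $r$ and applying Hölder's inequality gives
$$
cN\log m\le\sum_eF_e^{1-1/d}\le N^{1-1/d}\Big(\sum_e\delta_e^{1-d}\Big)^{1/d}.
$$
Averaging over the edges yields $\Theta_{2d}\ge c\log m$.

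**Remark 5.1.** The sum $\sum_eF_e^{1-2/p}$ is the cost functional of branched transport, and $p=2d$ corresponds to its known critical exponent $1-1/d$ [16], [25]. On the planar grid $\rho_4\asymp\sqrt{\log N}$, while $\Theta_4\asymp\log N$. On trees $\rho_4\asymp\Theta_4$. Both ends of Corollary 4.1 are therefore attained for $p=4$, and effective resistance alone does not determine the optimal error.

## VI. Conclusion

We have determined the order of the smallest tracking error in distributed TV-OPs for state-sharing SMASs, on every bounded-degree network and under every moment budget from mean square to peak. It is the sum of the centralized noise floor and a network term proportional to $\Theta_p$. Under a mean-square budget the network costs only a constant factor. Under a peak budget the network term grows with the radius. In between, it depends on how many alternative routes the graph offers.

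The constants have not been optimized, and the protocols use knowledge of the graph, a common clock and, for finite $p$, a shared seed. Removing these requirements remains open, as does the optimal error for unbounded degrees and for one-way links.
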